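# ALGEBRAIC CHEBYSHEV CONES: POLYNOMIALLY MANY MATRIX INEQUALITIES OF OPTIMAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u_1,\dots,u_n$ parametrize an arc of a real algebraic curve of degree $d$, and consider the cone of nonnegative linear combinations of $1,u_1,\dots,u_n$. We prove that it is a linear image of a linear section of a product of at most $(2d)^C$ copies of one classical cone, the cone of polynomials of degree at most $n$ that are nonnegative on $[0,1]$. Here $C$ is an absolute constant, so the bound does not depend on the coefficients of the curve. It follows that polynomially many matrix inequalities of size $\lfloor n/2\rfloor+1$ suffice, and this size cannot be lowered in general. For $n\le3$ we obtain second-order cone descriptions of polynomial size. The Chebyshev property is not required.

**Key words.** T-systems, semidefinite representations, convex hulls of curves, semi-infinite programming

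**AMS subject classifications.** 90C34, 90C22, 14P10

## 1. Introduction

A convex cone can be made accessible to interior-point methods [10] in two ways. One may compute a self-concordant barrier for it, or one may obtain it from a product of standard cones by a linear section and a linear map. For cones of nonnegative generalized polynomials, Nesterov [9] took the second route under a sum-of-squares hypothesis. Faybusovich [6] took the first and expressed the characteristic function of every continuously differentiable Chebyshev system through a Pfaffian. His class is much wider than the class of cones of squares. We ask how much of it the second route can reach, with which standard cones, and at what cost. With semialgebraic standard cones one reaches only semialgebraic cones, so the question concerns algebraic systems.

We show that for these systems the simplest Chebyshev cone is universal, at polynomial cost. Let $P_n$ be the cone of polynomials of degree at most $n$ that are nonnegative on $[0,1]$. Let $S\subset\mathbf R^n$ be a union of $s$ points and analytic arcs of algebraic curves of degree at most $d$. We construct $N\le s(2d)^C$ pairs of functions $\omega_j:S\to[0,\infty)$ and $w_j:S\to[0,1]$ such that an affine function $p$ is nonnegative on $S$ if and only if

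$$p=\sum_{j=1}^N\omega_j\,q_j(w_j)\ \text{ on } S\qquad\text{for some } q_1,\dots,q_N\in P_n. \tag{1.1}$$

The degree of the $q_j$ is at most $n$, however large $d$ may be. Each summand therefore costs two matrix inequalities of size at most $\lfloor n/2\rfloor+1$.

The closest earlier results are due to Scheiderer. He proved that closed convex hulls of semialgebraic curves have semidefinite representations [13], that second-order cones suffice in the plane [14], and that blocks of size $\lfloor n/2\rfloor+1$ suffice in $\mathbf R^n$ [15]. By a theorem of Averkov [3], smaller blocks do not suffice in general. The proof in [15] treats sufficiently short arcs of a fixed curve and then uses compactness, so it does not bound the number of blocks in terms of the degree. Dependence on the coefficients is a real obstacle: already in genus one, the order of an exact moment relaxation tends to infinity under suitable degenerations [12]. For monomial curves, Averkov and Scheiderer [4] obtained $O(d)$ blocks of optimal size. Our contribution is to attain the optimal size and a polynomial number of blocks simultaneously, for every curve.

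We borrow several ideas. Schur polynomials describe the extreme rays, as in [4, 15]. Products of differences of several local parameters also occur in [15]. The subdivision into discs and annuli on which functions resemble monomials is a one-dimensional version of [5]. Positivity of the trace form for maps with real fibres is a known tool; see [7]. Here it lets us separate the branches of a curve with estimates that survive every degeneration.

## 2. Algebraic systems

We first describe the systems under consideration and then collect the classical results that we need.

**Definition 1.** An *arc of degree at most $d$* is the image of an open interval under a nonconstant real-analytic map into $\mathbf R^n$, provided that this image lies on an algebraic curve whose complex projective closure has degree at most $d$. A set $S\subset\mathbf R^n$ has *type $(s,d)$* if it is a union of at most $s$ points and such arcs. We write $K(S)$ for the cone of nonnegative functions on $S$ that are restrictions of affine functions.

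Every one-dimensional semialgebraic set has some type $(s,d)$.

**Example 1.** Let $u_0,\dots,u_n$ be a Chebyshev system of continuous semialgebraic functions on $[a,b]$. Its span contains a strictly positive function [8]. After dividing by this function and changing the basis, we have $u_0=1$. The associated cone is then $K(S)$, where $S$ is the image of $(u_1,\dots,u_n)$.

**Example 2.** If $f$ is a polynomial of degree $d\ge2$ that is positive on $(a,b)$, the system $1,t,\sqrt{f(t)}$ gives an arc of degree at most $d$. Our bounds do not deteriorate when roots of $f$ approach each other or the interval.

**Example 3.** A compact convex semialgebraic set in the plane is the convex hull of its boundary, and the boundary has some type $(s,d)$.

**Definition 2.** A *power representation of $K(S)$ of length $N$* consists of semialgebraic functions $\omega_j:S\to[0,\infty)$ and $w_j:S\to[0,1]$, $j=1,\dots,N$, such that every $p\in K(S)$ has the form (1.1). These functions need not be continuous.

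Every function of the form (1.1) is nonnegative. Moreover, (1.1) is an identity in a finite-dimensional function space, so it amounts to finitely many linear equations. A power representation thus exhibits $K(S)$ as a linear image of a linear section of $P_n^N$.

**Theorem 1** (Markov–Lukács; see [8]). *The elements of $P_{2k}$ are the polynomials $\sigma+x(1-x)\sigma'$, where $\sigma,\sigma'$ are sums of squares of degrees at most $2k$ and $2k-2$. The elements of $P_{2k+1}$ are the polynomials $x\sigma+(1-x)\sigma'$, where $\sigma,\sigma'$ are sums of squares of degree at most $2k$.*

**Theorem 2** (Ahlfors [2]). *A compact bordered Riemann surface of genus $\gamma$ with one boundary curve admits a holomorphic branched covering of the closed unit disc, of degree at most $2\gamma+1$, that maps the boundary onto the unit circle.*

We also use two standard facts. By Bloch's theorem [1], the image of a holomorphic function $F$ on the unit disc contains a disc of radius $|F'(0)|/4$. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

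A number is called *moderate* if its absolute value is at most $(2d)^C$ for an absolute constant $C$.

## 3. Reduction to nearly monomial Chebyshev systems

Fix an arc $S$ of degree at most $d$. Its Zariski closure is an irreducible real curve. Let $X$ be the normalization of its projective closure; the genus of $X$ is $\gamma\le(d-1)(d-2)/2$. We may replace $\mathbf R^n$ by the affine hull of $S$, and then $1\le n\le d$.

The parametrization of $S$ lifts to $X(\mathbf R)$. The closure of its image is a closed arc or a circle, and hence a union of at most two closed arcs with distinct endpoints. Fix one of them, $E$. Every $p\in K(S)$ is nonnegative on $E$ away from its poles.

**Lemma 1.** *There are a real curve $Y$ of genus $2\gamma$, a real double covering $\pi:Y\to X$ with $\pi(Y(\mathbf R))=E$, and a real rational function $z$ on $Y$ of degree $r\le2\gamma+1$ such that $z^{-1}(\mathbf R\cup\{\infty\})=Y(\mathbf R)$.*

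*Proof.* Slit two copies of $X$ along $E$ and glue them crosswise. The resulting surface $Y$ has genus $2\gamma$. Conjugation on $X$, combined with the exchange of the copies, is an antiholomorphic involution of $Y$ with fixed set $\pi^{-1}(E)$. The closure of one copy is a bordered surface of genus $\gamma$ with one boundary curve. Map it onto the closed upper half-plane by Theorem 2, and extend the map by reflection. ∎

The function $-1/z$ has the same properties. It is therefore enough to treat the part of $Y(\mathbf R)$ where $|z|\le1$.

Choose a nonzero real polynomial $\chi$ of degree at most $2d$ such that, for affine $p$, the functions $\chi(z)\,(p\circ\pi)$ have poles only over $z=\infty$. Let $V$ be the space of the functions $\chi(z)^2(p\circ\pi)$, and let $u_0,\dots,u_n$ be a basis of $V$. Denote by $W_j$ the Wronskian of $u_0,\dots,u_j$ with respect to $z$, and put $W_{-1}=1$.

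The functions $W_j$ are nonzero and have moderate degree. Indeed, differentiation creates poles only at the critical points of $z$. There are at most $4\gamma+2r$ of these, and each differentiation raises a pole order by at most $r$.

Next we construct an orthogonal basis for the trace form, where $\operatorname{Tr}$ means summation over a fibre of $z$. Take a regular finite real fibre $\{y_1,\dots,y_r\}$. By the Riemann–Roch theorem there are real rational functions $b_i$ with $b_i(y_j)=\delta_{ij}$ that are regular outside one point over $\infty$, where their pole order is at most $4\gamma+r$. The traces $\operatorname{Tr}(b_ib_j)$ are polynomials in $z$ of moderate degree. At the chosen fibre they form the identity matrix.

Let $e_i$ be the $i\times i$ determinant with rows $(\operatorname{Tr}(b_kb_l))_{l\le i}$ for $k<i$ and last row $(b_1,\dots,b_i)$. The $e_i$ have moderate degree and poles only over $\infty$, and

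$$\operatorname{Tr}(e_ie_j)=\delta_{ij}\,\nu_i(z) \tag{3.1}$$

with nonzero polynomials $\nu_i$.

Let $\Sigma\subset\mathbf C$ consist of the finite critical values of $z$, the zeros of $\chi$ and of the $\nu_i$, and the finite values of $z$ at the zeros and poles of the $e_i$ and $W_j$. The cardinality of $\Sigma$ is moderate.

**Definition 3.** A *window* consists of a real affine coordinate $t=(z-z_0)/\ell$ and a number $0\le\rho<1$. Its interval is $J=\{t>0:\rho\le t\le1\}$. It has *margin* $R_0$ if

$$\Omega=\{t\in\mathbf C\setminus\{0\}:\ \rho/R_0\le|t|\le R_0\}$$

contains no point of $\Sigma$.

**Lemma 2.** *For moderate $R_0\ge2$, the segment $-1\le z\le1$ is covered by moderately many points and intervals of windows with margin $R_0$.*

*Proof.* Mark the points $\pm1$ and the real parts of the points of $\Sigma$. Assign each unmarked $x\in[-1,1]$ to a nearest marked point $z_0$, and put $\tau=|x-z_0|$. Then $\operatorname{dist}(x,\Sigma)\ge\tau$.

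Fix $z_0$ and one side of it. The values of $\tau$ form an interval $(0,\tau_0]$. Remove from it the open intervals

$$\big(|\sigma-z_0|/(2R_0),\ 2R_0|\sigma-z_0|\big),\qquad\sigma\in\Sigma.$$

At most $|\Sigma|+1$ components remain. Each is a point or the interval of a window centred at $z_0$ with margin $R_0$.

Each removed part is covered by $O(R_0\log R_0)$ intervals $[\tau,\tau+\tau/(2R_0)]$ with $0<\tau\le\tau_0$. Apart from its initial point, such an interval belongs to a window with $\rho=0$ centred at $z_0\pm\tau$. This window has margin $R_0$, because its set $\Omega$ has radius $\tau/2$. ∎

Fix a window. The upper half of $\Omega$ is simply connected and contains no critical value, so $z$ has $r$ inverse branches there. They send real points to $Y(\mathbf R)$, and hence extend by reflection to single-valued branches on $\Omega$. For a real rational function $\varphi$ on $Y$, let $\varphi|_b$ be its composition with the $b$-th branch. **Every $\varphi|_b$ is real for real $t$.** This is the purpose of Lemma 1.

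Put $t^{\langle j\rangle}=t^j$ for $j\ge0$ and $t^{\langle j\rangle}=(\rho/t)^{-j}$ for $j<0$. If $\rho=0$, only indices $j\ge0$ are allowed. For $R\ge1$ and real coefficients $h_j$ define

$$\Big\|\sum_jh_jt^{\langle j\rangle}\Big\|_R=\sum_j|h_j|R^{|j|}.$$

This is a Banach algebra norm. It dominates the supremum over $\rho/R\le|t|\le R$, with equality for a monomial.

**Lemma 3.** *Let $D\ge1$, $R\ge1$ and $1/\varepsilon\ge1$ be moderate. For every sufficiently large moderate margin the following holds. If a real rational function $\varphi$ of degree at most $D$ has no zeros or poles over $\Omega$, then on each branch*

$$\varphi|_b=c\,t^m(1+h),\qquad c\in\mathbf R\setminus\{0\},\quad m\in\mathbf Z,\quad|m|\le26D,\quad\|h\|_R\le\varepsilon.$$

*Proof.* We may assume that $\psi=\varphi|_b$ is nonconstant. It then takes each value at most $D$ times, so the image of a branch of $\log\psi$ contains no disc of radius greater than $\pi D$.

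For $t\neq0$ with $2\rho/R_0\le|t|\le R_0/2$, apply Bloch's theorem on the disc of radius $|t|/2$ about $t$. This gives $|t\psi'/\psi|\le8\pi D\le26D$. By the Cauchy estimates,

$$t\psi'/\psi=m+\sum_{j\ne0}\alpha_jt^{\langle j\rangle},\qquad|m|\le26D,\quad|\alpha_j|\le26D\,(2/R_0)^{|j|}.$$

The winding number $m$ is an integer. Hence $\psi=c\,t^m\exp\big(\sum_{j\neq0}\alpha_jt^{\langle j\rangle}/j\big)$. For $R_0\ge4R$ the exponent has $\|\cdot\|_R$-norm at most $208DR/R_0$. ∎

Apply Lemma 3 to the $\nu_i$ and $e_i$, with $R=16$ and $\varepsilon=1/10$. Since $\nu_i\ge0$ on the real line, its leading monomial $ct^m$ has $c>0$ and $m$ even. Replace $e_i$ by $e_i/(\sqrt c\,t^{m/2})$, so that now $\|\nu_i-1\|_{16}\le1/10$.

For real $t$, (3.1) gives $(e_i|_b)^2\le\nu_i$. The leading monomial of $e_i|_b$ therefore has modulus at most $\sqrt{1.1}/0.9$ on $\rho/16\le|t|\le16$. We conclude that

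$$\|e_i|_b\|_{16}\le2,\qquad\|1/\nu_i\|_{16}\le2. \tag{3.2}$$

We now single out an arbitrary branch and give it the number $1$. Let $0<\delta\le1/2$, with $1/\delta$ moderate. Its value will be chosen in Section 4.

**Lemma 4.** *For every sufficiently large moderate margin, $V$ has a basis $v_0,\dots,v_n$ such that*

$$v_a|_1=t^{m_a}(1+h_a),\qquad m_0<\dots<m_n,\qquad\|h_a\|_{4(n+1)}\le\frac{\delta}{2(n+1)}.$$

*The integers $m_a$ have a moderate bound that does not depend on $\delta$.*

*Proof.* We work on branch 1 and put $\partial=t\,d/dt$. Set

$$f_0=W_0,\qquad f_l=(z-z_0)\,W_lW_{l-2}/W_{l-1}^2\quad(l\ge1).$$

Define $V_0=V$ and $V_{l+1}=\partial(V_l/f_l)$. By the classical factorization of a differential operator through Wronskians [11], $f_l$ is the image of $u_l$ in $V_l$.

Let $\partial^{-1}$ send $t^j$ to $t^j/j$ for $j\neq0$, and constants to zero. An element $\psi\in V_{l+1}$ has zero constant term, and $f_l\,\partial^{-1}\psi\in V_l$. Consequently the functions

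$$v_a=f_0\,\partial^{-1}\big(f_1\,\partial^{-1}(\cdots\partial^{-1}f_a)\big) \tag{3.3}$$

form a basis of $V$, triangular with respect to $u_0,\dots,u_n$.

Let $D$ bound the degrees of the $f_l$, and put $M=26D(n+1)$. By Lemma 3, $f_l$ is a constant multiple of $t^{k_l}(1+g_l)$, where

$$\|g_l\|_{4(n+1)M^2}\le\delta/(4(n+1)^2).$$

Put $m_a=k_0+\dots+k_a$. Then $|m_a|\le M$ and $|m_a-m_l|\le M$.

Suppose first that $m_0,\dots,m_a$ are distinct. Expand (3.3) by choosing one term from each factor $1+g_l$. Choosing $1$ everywhere gives a multiple of $t^{m_a}$, with divisors $m_a-m_l$ for $l<a$.

For a general choice, let $T$ be the sum of the absolute values of the chosen indices. The divisors are now integers within distance $T$ of $m_a-m_l$, and the term disappears if one of them is zero. Each value of $|m_a-m_l|$ occurs at most twice. Hence the change of divisors multiplies the term by a factor of modulus at most

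$$\Big(\prod_{x=1}^M\frac{x}{\max(1,x-T)}\Big)^2\le M^{2T}.$$

After normalization, $v_a=t^{m_a}(1+h_a)$ with

$$\|h_a\|_{4(n+1)}\le\prod_l\big(1+\|g_l\|_{4(n+1)M^2}\big)-1\le\frac{\delta}{2(n+1)}.$$

It remains to exclude equal exponents. Suppose that $m_l=m_a$ with $l<a$ and $a-l$ minimal. The same calculation shows that the element $f_{l+1}\partial^{-1}(\cdots\partial^{-1}f_a)$ of $V_{l+1}$ is a nonzero multiple of $1+h$ with $\|h\|_1<1$. Its constant term is then nonzero, a contradiction. Finally, reorder the basis. ∎

For a nonempty set $I\subset\{0,\dots,n\}$ with $k+1$ elements, put

$$D_I(x_0,\dots,x_k)=\frac{\det(v_a|_1(x_i))}{\prod_{i<j}(x_j-x_i)},\qquad\Phi_I(x_0,\dots,x_k)=\frac{\det(x_i^{m_a})}{\prod_{i<j}(x_j-x_i)},$$

where $a$ runs through $I$. Both are extended to coinciding arguments by continuity, and $D_\emptyset=\Phi_\emptyset=1$. Up to a monomial factor, $\Phi_I$ is a Schur polynomial. Thus $\Phi_I=\sum_\alpha N_\alpha x^\alpha$ with all $N_\alpha\ge0$ [16]. We extend $\|\cdot\|_4$ to several variables by giving $\prod x_i^{\langle j_i\rangle}$ the weight $4^{\sum|j_i|}$.

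**Lemma 5.** *We have $D_I=\sum_\alpha N_\alpha x^\alpha(1+h_\alpha)$ with $\|h_\alpha\|_4\le\delta$. In particular, $0<D_I\le2\Phi_I$ on $J^{k+1}$, and the functions $v_a|_1$, $a\in I$, form a Chebyshev system on $J$.*

*Proof.* For a strictly increasing integer sequence $m'$, let $\Phi[m']$ be the corresponding quotient of determinants. Thus $\Phi_I=\Phi[m]$ with $m=(m_a)_{a\in I}$. Write $\preceq$ for coefficientwise inequality. Multiplying $\Phi[m']$ by $\sum x_i$, or by $\sum x_i^{-1}$, gives the sum of the quotients obtained by raising, or lowering, one exponent by one. Quotients with a repeated exponent vanish.

Expand $D_I$ by choosing one term from each factor $1+h_a$. Let $j_a$ be the chosen indices, and put $j^\pm=\sum_a\max(\pm j_a,0)$. Apart from the product of the chosen coefficients, the contribution is zero or $\pm\rho^{j^-}\Phi[m']$, where $m'$ is the increasing rearrangement of $(m_a+j_a)$.

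Matching two sequences in increasing order minimizes every convex cost of their differences. Therefore

$$q^\pm:=\sum_a\max\big(\pm(m'_a-m_a),0\big)\le j^\pm.$$

We can pass from $m$ to $\max(m,m')$, and then to $m'$, by unit steps through strictly increasing sequences. Hence

$$0\preceq\rho^{j^-}\Phi[m']\preceq\Phi[m]\,B,\qquad B=\rho^{j^-}\Big(\sum x_i\Big)^{q^+}\Big(\sum x_i^{-1}\Big)^{q^-}.$$

Here $\|B\|_4\le(4(n+1))^{j^++j^-}$. Splitting each coefficient proportionally, we write

$$\rho^{j^-}\Phi[m']=\sum_\alpha N_\alpha x^\alpha B_\alpha,\qquad0\preceq B_\alpha\preceq B.$$

Now sum over all choices except the one that takes $1$ from every factor. This gives

$$\|h_\alpha\|_4\le\prod_a\big(1+\|h_a\|_{4(n+1)}\big)-1\le e^{\delta/2}-1\le\delta.\qquad∎$$

Given $k\le n$ points $x_1,\dots,x_k\in J$, possibly repeated, put

$$\Pi=\prod_{i=1}^k(t-x_i)=\sum_{j=0}^k(-1)^{k-j}\mu_j,\qquad\mu_j=\sigma_{k-j}(x)\,t^j,$$

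where $\sigma_j$ is the $j$-th elementary symmetric function. Let $K_J=\{p\in V:p|_1\ge0\text{ on }J\}$. This cone is closed and pointed, so it is generated by its extreme rays.

**Proposition 1.** *Let $p$ span an extreme ray of $K_J$. There are a polynomial $\Pi$ as above, a sign $\epsilon$ with $\epsilon\Pi\ge0$ on $J$, and numbers $c_l\ge0$, $m_0\le l\le m_n$, such that*

$$\epsilon p|_1=\Pi\sum_lc_lt^l(1+h_l),\qquad\|h_l\|_4\le\delta, \tag{3.4}$$

$$\epsilon p=\sum_lc_lt^l\sum_{j=0}^k\mu_j\varphi_{lj},\qquad\|\varphi_{lj}|_1\|_4\le4. \tag{3.5}$$

*Each $\varphi_{lj}$ is a constant multiple of one of the functions $t^{-m_a}v_a$.*

*Proof.* If $\rho>0$, let $I=\{0,\dots,n\}$. If $\rho=0$, let $I$ consist of the indices $a$ for which $m_a$ is at least the order of $p|_1$ at $0$. Then $p$ lies in $V_I=\operatorname{span}(v_a:a\in I)$. Put $k=|I|-1$.

Suppose that $\psi\in V_I$ vanishes at all zeros of $p|_1$ in $J$, with their multiplicities. Then $(\psi/p)|_1$ is bounded on $J$, so $p\pm\eta\psi\in K_J$ for small $\eta>0$. By extremality, $\psi\in\mathbf Rp$. It follows that $p|_1$ has at least $k$ zeros $x_1,\dots,x_k$ in $J$.

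Up to sign, $\Pi(t)D_I(t,x)$ is the determinant whose first row is $(v_a|_1(t))$ and whose other rows are the successive divided differences at $x_1,\dots,x_k$. It is not identically zero, by Lemma 5. The $k$ vanishing conditions are therefore independent on $V_I$. Rescaling $p$ by a positive factor, we may assume that $\epsilon p|_1=\Pi(t)D_I(t,x)$. Since $D_I>0$, we have $\epsilon\Pi\ge0$ on $J$.

Write $\Phi_I(t,x)=\sum_lc_lt^l$. Substituting $x_1,\dots,x_k$ in Lemma 5 and grouping by the exponent of $t$ in $x^\alpha$ gives (3.4).

Finally, expand both determinants along the first row. The coefficient of $v_a$ in $\epsilon p$ is $\pm D_{I\setminus a}(x)$, and the coefficient of $t^{m_a}$ in $\Pi\,\Phi_I$ is $\pm\Phi_{I\setminus a}(x)$. Hence

$$0<D_{I\setminus a}(x)\le2\Phi_{I\setminus a}(x)\le2\sum_{l+j=m_a}c_l\,\sigma_{k-j}(x).$$

This gives (3.5). For $l+j=m_a$ with $a\in I$, we take $\varphi_{lj}$ to be $t^{-m_a}v_a$ times a constant of modulus at most $2$. The other $\varphi_{lj}$ are zero. ∎

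## 4. Construction of the representation

Formula (3.4) already resembles (1.1). However, as $p$ varies, the functions $h_l$ need not stay in a finite-dimensional space. We remove this defect by using $n+1$ parameters in place of the single parameter $t$.

Let $\mathcal A_H$ be the space of real rational functions on $Y$ whose polar divisor is at most $H$ times the sum of the zero and polar divisors of $t$. Then

$$\dim\mathcal A_H\le2rH+1,\qquad\mathcal A_H\mathcal A_{H'}\subset\mathcal A_{H+H'}.$$

A holomorphic function is *divisible by* $\Pi$ if it vanishes at the $x_i$ with the right multiplicities. If all $r$ branches of $\varphi\in\mathcal A_H$ are divisible by $\Pi$, then $\varphi/\Pi\in\mathcal A_H$.

Choose a moderate integer $H_0\ge n+\max|m_a|$, independent of $\delta$, such that $\mathcal A_{H_0}$ contains all the $e_i$ and $t^{-m_a}v_a$. For an integer $L\ge n$ put

$$H=L+H_0+1,\qquad\mathcal L=\mathcal A_{(2n+1)H},\qquad N_0=2r(2n+1)H+1.$$

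We call a quantity *bounded* if it is at most $2^{M}$ in absolute value, and *negligible* if it is at most $2^{M-L}$. Here $M$ denotes a moderate number that is independent of $L$, $\delta$, the window and $p$. We shall choose $L$ much larger than all the numbers $M$ that occur.

**Lemma 6.** *Let $R\in\{1,4\}$.*

*(a) If $\|h\|_{4R}<\infty$, there is a Laurent polynomial $\tilde h$ with exponents in $[-L,L]$ such that $h-\tilde h$ is divisible by $\Pi$ and*

$$\|h-\tilde h\|_R\le\sum_j\|\mu_j(h-\tilde h)/\Pi\|_R\le2^{n-L}\|h\|_{4R}.$$

*(b) If $\|h_b\|_{4R}\le A$ for $b=1,\dots,r$, there is $\varphi\in\mathcal A_{L+H_0}$ such that every $\varphi|_b-h_b$ is divisible by $\Pi$ and*

$$\|\varphi|_b-h_b\|_R\le8r^22^{n-L}A.$$

*Proof.* (a) Keep the terms of $h$ with indices in $[-L,L]$. For $i>L$, replace $t^i$ by its remainder modulo $\Pi$. The quotient is the complete symmetric polynomial of degree $i-k$ in $t,x_1,\dots,x_k$, whose norm is at most $\binom ikR^{i-k}$. Also $\sum_j\|\mu_j\|_R\le(2R)^k$. So this term contributes at most $2^k(2R)^i|h_i|$ to the middle expression.

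For $i<-L$, do the same in the variable $t^*=\rho/t$, with nodes $\rho/x_1,\dots,\rho/x_k$. This substitution preserves the norm and the interval $J$. Moreover, $\mu_j/\Pi=\pm\mu^*_{k-j}/\Pi^*$, where the starred functions are formed from the new variable and nodes. Summing over $|i|>L$ proves the second inequality. The first follows from $\Pi=\sum\pm\mu_j$.

(b) By (3.1),

$$h_b=\sum_ia_i\,e_i|_b,\qquad a_i=\nu_i^{-1}\sum_bh_b\,e_i|_b.$$

By (3.2), $\|a_i\|_{4R}\le4rA$. Take $\varphi=\sum_i\tilde a_ie_i$ and apply (a). ∎

Use Lemma 6(b) with $\Pi=1$, $R=4$ and the constants $0,1,\dots,1$. We obtain $\vartheta\in\mathcal A_{L+H_0}$ such that

$$\|\vartheta|_1\|_4\quad\text{and}\quad\|\vartheta|_b-1\|_4\ \ (b\ne1)\quad\text{are negligible.}$$

Define

$$w_\lambda=t(1+\lambda\vartheta)\in\mathcal A_H,\qquad\lambda=0,\dots,n.$$

These functions do not depend on $p$. On branch 1 all of them are close to $t$, while on the other branches $w_\lambda$ is close to $(1+\lambda)t$.

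Now return to a general $\Pi$ of degree $k$, and put

$$\Pi_\lambda=\prod_{i=1}^k\big(w_\lambda-w_\lambda|_1(x_i)\big)\in\mathcal A_{nH},\qquad\lambda=0,\dots,k.$$

Thus $\Pi_0=\Pi$, and each $\Pi_\lambda|_1$ is divisible by $\Pi$. Since $\|\partial h\|_1\le\|h\|_4$, the derivative of $w_\lambda|_1$ differs negligibly from $1$ on $J$. By the mean value theorem,

$$\sup_J\big|\Pi_\lambda|_1/\Pi-1\big|\quad\text{is negligible.} \tag{4.1}$$

Expanding the product gives

$$\Pi_\lambda=\sum_{j=0}^k(-1)^{k-j}\kappa_{\lambda j}(1+\lambda\vartheta)^j\mu_j. \tag{4.2}$$

The constant $\kappa_{\lambda j}$ is the ratio of the values of $\sigma_{k-j}$ at the points $w_\lambda|_1(x_i)$ and at the points $x_i$. It differs negligibly from $1$, because all $x_i$ are positive.

We write $\varphi\approx\psi$ if there is an exact identity on $Y$ of the form

$$\varphi-\psi=\sum_{\lambda=0}^kQ_\lambda\Pi_\lambda,\qquad Q_\lambda\in\mathcal L,\quad\sup_J\big|Q_\lambda|_1\big|\ \text{negligible}.$$

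The next lemma is the central step. It assumes nothing about the size of $\varphi$ on the other branches.

**Lemma 7.** *Let $\varphi\in\mathcal A_{nH}$ with $\|\varphi|_1\|_4$ bounded. Let $\tilde\varphi$ be the Laurent polynomial obtained from $\varphi|_1$ by Lemma 6(a) with $R=1$. Then $\mu_j\varphi\approx\mu_j\tilde\varphi$ for $j=0,\dots,k$.*

*Proof.* On a branch $b\ne1$, the matrix of the linear system (4.2) differs negligibly, in the norm $\|\cdot\|_4$, from the matrix $\big((-1)^{k-j}(1+\lambda)^j\big)$. Up to signs, the latter is a nonsingular integer Vandermonde matrix, and its inverse has bounded entries. A Neumann series therefore gives

$$\mu_j=\sum_\lambda a_{j\lambda b}\,\Pi_\lambda|_b\qquad(b\ne1),$$

with $\|a_{j\lambda b}\|_4$ bounded. Put $a_{j\lambda1}=0$.

By Lemma 6(b) there are $a_{j\lambda}\in\mathcal A_H$ such that every $a_{j\lambda}|_b-a_{j\lambda b}$ is divisible by $\Pi$ and $\|a_{j\lambda}|_1\|_1$ is bounded. Then

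$$U_j=\mu_j-\sum_\lambda a_{j\lambda}\Pi_\lambda\in\mathcal A_{(n+1)H}$$

is divisible by $\Pi$ on every branch $b\ne1$. The function $\psi=\varphi-\tilde\varphi$ is divisible by $\Pi$ on branch 1. Hence $U_j\psi$ is divisible by $\Pi$ on all branches, and $U_j\psi/\Pi\in\mathcal L$. We have the identity

$$\mu_j\psi=\frac{U_j\psi}{\Pi}\,\Pi_0+\sum_\lambda(a_{j\lambda}\psi)\,\Pi_\lambda.$$

On branch 1 over $J$, both $\psi$ and $\mu_j\psi/\Pi$ are negligible by Lemma 6(a). So are the $a_{j\lambda}\psi$. By (4.1), so is

$$\frac{U_j\psi}{\Pi}=\frac{\mu_j\psi}{\Pi}-\sum_\lambda a_{j\lambda}\psi\,\frac{\Pi_\lambda}{\Pi}.\qquad∎$$

**Proposition 2.** *There is a moderate margin with the following property. For every window with this margin and every branch, there are moderately many pairs of semialgebraic functions $\omega_j:J\to[0,\infty)$, $w_j:J\to[0,1]$ such that every $p\in K_J$ has the form (1.1) on $J$.*

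*Proof.* It suffices to treat $p$ spanning an extreme ray, provided that the pairs do not depend on $p$. We use the notation of Proposition 1.

*First we spread $\Pi$ over all the parameters.* Apply Lemma 7 to each term of (4.2). This gives $\Pi_\lambda\approx T_\lambda$, where $T_\lambda$ is a Laurent polynomial. By Lemma 6(a) and (4.1), $T_\lambda$ is divisible by $\Pi$, and $T_\lambda/\Pi\in\mathcal L$ differs negligibly from $1$ on $J$. Since $\Pi_0=\Pi$, we conclude that $\Pi_\lambda\approx\Pi$. Averaging over $\lambda$ yields

$$\Pi\approx\frac1{k+1}\sum_{\lambda=0}^k\Pi_\lambda. \tag{4.3}$$

*Next we replace the $h_l$ by Laurent polynomials.* Put

$$T=\sum_lc_lt^l\sum_j\mu_j\tilde\varphi_{lj}.$$

By (3.4), (3.5) and Lemma 6(a), this Laurent polynomial is divisible by $\Pi$, and

$$T/\Pi-\sum_lc_lt^l=\sum_lc_lt^l\hat h_l,\qquad\hat h_l=h_l-\sum_j\mu_j\frac{\varphi_{lj}|_1-\tilde\varphi_{lj}}{\Pi}.$$

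Here $\|\hat h_l\|_1$ is at most $\delta$ plus a negligible quantity. The left side has all its exponents in $[-H,H]$. Delete from every $t^l\hat h_l$ the terms with exponents outside this range. The identity remains true and the norms do not increase. We may thus assume that $\hat h_l\in\mathcal L$.

*Now we assemble the identity.* Apply Lemma 7 to the terms of (3.5). It gives

$$\epsilon p=\sum_lc_lt^lF_l,\qquad F_l\approx(1+\hat h_l)\Pi.$$

Together with (4.3), this gives

$$p=\frac1{k+1}\sum_l\sum_{\lambda=0}^kc_lt^l\,(1+Q_{l\lambda})\,\epsilon\Pi_\lambda, \tag{4.4}$$

where $Q_{l\lambda}\in\mathcal L$ and

$$\sup_J\big|Q_{l\lambda}|_1\big|\le(n+1)\delta+2^{M-L}.$$

*We choose the constants in the following order.* Since $N_0$ grows only linearly with $L$, there is a moderate $L$ for which all the preceding smallness requirements hold and $2^{M-L}\le1/(2N_0)$. Next put $\delta=1/(2(n+1)N_0)$. Finally choose a moderate margin for which (3.2) and Lemma 4 hold. Then $\sup_J\big|Q_{l\lambda}|_1\big|\le1/N_0$.

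*It remains to fix the weights.* Consider the elements of $\mathcal L$ whose first branch has finite supremum over $J$, and use this supremum as a norm. Let $\beta_1,\beta_2,\dots$ be an Auerbach basis of this space. It has at most $N_0$ elements. Hence the absolute values of the coordinates of $Q_{l\lambda}$ add up to at most $1$. So $1+Q_{l\lambda}$ is a nonnegative combination of the functions $1\pm\beta_i$, which are nonnegative on branch 1 over $J$.

By (4.1), $\epsilon\Pi_\lambda|_1\ge0$ on $J$. Thus $\epsilon\Pi_\lambda$ is a polynomial of degree at most $n$ in $w_\lambda$ that is nonnegative on the closure of the interval $w_\lambda|_1(J)$. An affine change of $w_\lambda$ turns this closure into $[0,1]$. Therefore (4.4) has the form (1.1) with the pairs

$$\big(t^l(1\pm\beta_i),\ w_\lambda\big),\qquad m_0\le l\le m_n,\quad i\le N_0,\quad0\le\lambda\le n.$$

They do not depend on $p$, and their number is moderate. ∎

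We can now prove the result announced in the introduction.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $n\ge1$ and every $S\subset\mathbf R^n$ of type $(s,d)$, the cone $K(S)$ has a power representation of length $N\le s(2d)^C$.*

*Proof.* Suppose that $S$ is covered by semialgebraic subsets $S_i$, and that on each $S_i$ we have pairs that give (1.1) for all $p\in K(S)$. Make the $S_i$ disjoint and extend the functions by zero. All the pairs together form a power representation on $S$. A single point requires only one pair.

It therefore suffices to cover one arc by moderately many such subsets, each with moderately many pairs. Apply Lemma 2, with the margin of Proposition 2, to each of the at most two arcs $E$ and to both $z$ and $-1/z$. Apart from moderately many points, the arc is covered by the images of the intervals $J$ under the $r$ inverse branches.

For $p\in K(S)$, the function $\chi(z)^2(p\circ\pi)$ belongs to every cone $K_J$, and $\chi$ does not vanish on $J$. Divide the weights of Proposition 2 by $\chi^2$. Then transfer the pairs to the corresponding part of the arc by a semialgebraic choice of preimages. ∎

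**Theorem 4.** *Let $S\subset\mathbf R^n$ have type $(s,d)$. Then $K(S)$ has a lifted description by at most $2s(2d)^C$ linear matrix inequalities of size at most $\lfloor n/2\rfloor+1$. If $S$ is compact, so does $\operatorname{conv}S$, and all its matrices can be taken to be Hankel matrices. For $n\le3$ these are second-order cone descriptions.*

*Proof.* For the first assertion, apply Theorem 1 to each $q_j$ in (1.1) and introduce Gram matrices.

Let $S$ be compact, and let $\mathcal U$ be the span of the functions $\omega_jw_j^i$, $0\le i\le n$. The cone $K(S)$ spans the space of affine functions on $S$, so $\mathcal U$ contains them all. Consider the linear functionals $\Lambda$ on $\mathcal U$ such that

$$\Lambda(1)=1,\qquad\Lambda\big(\omega_j\,q(w_j)\big)\ge0\quad\text{for all }j\text{ and all }q\in P_n.$$

By Theorem 1, each $j$ imposes two Hankel matrix inequalities of the stated size.

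Map $\Lambda$ to the vector of its values on the coordinate functions. The image is convex. It contains $S$, since point evaluations satisfy the conditions. Conversely, every such $\Lambda$ is nonnegative on $K(S)$, so by separation the image lies in $\operatorname{conv}S$.

Finally, a matrix inequality of size two is a second-order cone constraint. ∎

The size $\lfloor n/2\rfloor+1$ cannot be lowered in general. For the arc $(t,\dots,t^n)$, $t\in\mathbf R$, no finite number of smaller blocks describes $K(S)$ [3]. A power of $d$ is also necessary in Theorem 3, even in the plane.

**Theorem 5.** *For every $d\ge2$ there is a plane arc $S$ of degree at most $d$ such that every power representation of $K(S)$ has length at least $d/5-1$.*

*Proof.* Consider the irreducible equations $y=x^2+F(x,y)$, where $F$ has degree at most $d$, small coefficients, and zero coefficient of the monomial $y$. They form a semialgebraic family of dimension $d(d+3)/2$. Each defines a strictly convex arc $S_F$ over $-1<x<1$, close to the parabola. The cone $K(S_F)\subset\mathbf R^3$ determines this arc, and hence determines $F$.

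Suppose that all these cones have power representations of length $N$. Each of them is then the projection of the intersection of $\mathbf R^3\times P_2^N$ with the kernel of a square matrix of order $3N+3$. The matrices that describe a cone of our family form a semialgebraic set, and this set maps semialgebraically onto the family. Hence $(3N+3)^2\ge d(d+3)/2$, which gives $N\ge d/5-1$. ∎

**Remark 1.** By Theorem 3, a conic problem over $K(S)$ becomes a conic problem over $P_n^N$. The Pfaffian barrier of [6] for the single system $1,x,\dots,x^n$ thus serves for every algebraic system of the same order, whether or not it is a Chebyshev system.

**Remark 2.** A cone with a power representation is semialgebraic. The cone of the Chebyshev system $1,t,e^t$, for instance, has none. For such systems the direct approach of [6] is not replaced by ours.

**Remark 3.** We have not optimized $C$, and for monomial curves the count in [4] is better than ours. Our theorems concern the existence and size of representations with real coefficients. We make no claim about the bit complexity of computing them.
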